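# The Limits of Volume Growth in Overparameterized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P_n(\epsilon)$ be the probability that a random network of width $n$ has loss at most $\epsilon$. For a teacher of width $n$, Sareen et al. (2026) use neuron splitting to derive a lower bound of order $\epsilon^{1/4}$ on $P_{n+1}/P_n$. We determine how large this ratio can be as $\epsilon\to0$. If the teacher's Hessian has $k\ge10$ flat directions, a neighbourhood of its symmetry orbit contributes at most order $\epsilon^{-(k-2)/4}$, for any smooth activation and any depth. One even split attains this exponent exactly. Outside the orbit the gain can be larger. For one-hidden-layer tanh networks with $d$ inputs, the largest possible ratio is $\epsilon^{-(n-1)d/2+O(n)}$, and it is attained with a full-rank Hessian. Deep ReLU networks show a comparable gain on uniform inputs. In particular, adding one neuron can reduce the learning coefficient of a realizable target by an arbitrarily large factor.

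## 1 Introduction

A network that is wider than its target can represent that target in many ways. Neurons can be duplicated, and groups of neurons can cancel (Fukumizu and Amari, 2000; Şimşek et al., 2021). Sareen et al. (2026) propose that these symmetries help optimization by placing more probability near global minima. For scalar inputs and a width-$n$ teacher with full-rank Hessian, they obtain

$$\frac{P_{n+1}}{P_n}\ \ge\ c\,\|w^{\rm out}\|_1\,(n+1)^2\,\epsilon^{1/4}.$$

For a fixed teacher, this bound vanishes as $\epsilon\to0$. Singular learning theory points in the same direction. It writes $P_n=\epsilon^{\lambda_n+o(1)}$, where $\lambda_n$ is the *learning coefficient*, and the known exact values for tanh networks increase with width (Aoyagi and Watanabe, 2005; Watanabe, 2009).

We show that the ratio can nevertheless diverge polynomially in $1/\epsilon$, and we find the largest rate. There are two ways for this to happen.

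**Mechanism 1: Unfolding Flat Directions.** A teacher can be an isolated minimum even though its Hessian is singular, because a definite quadratic constraint holds it in place. Splitting one neuron can make that constraint indefinite. A cone of new minima then opens at the split point.

**Mechanism 2: Changing Features.** The extra neuron can make a different solution available, one in which far fewer weights need to be tuned.

**Contributions.**

- We bound the volume near the symmetry orbit by the number of flat directions of the teacher's Hessian. When there are none, symmetry gains at most a constant factor (Section 3.1).
- We attain the bound exactly with one even split, on a dataset of $2n+d$ points (Section 3.2).
- We determine the largest unrestricted gain for one-hidden-layer tanh networks, up to $O(n)$ in the exponent (Section 4.1).
- We give a ReLU example with uniform inputs whose exponent is asymptotically the largest that its parameter count permits (Section 4.2).

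## 2 Preliminaries

**Parameter Space and Loss.** Unless stated otherwise, a network of width $m$ is

$$f_\theta(x)=\sum_{i=1}^m a_i\,\sigma(w_i\cdot x),\qquad x\in\mathbb R^d,$$

with $m(d+1)$ parameters. The input distribution $\mathcal D$ has bounded support. A *dataset* means the uniform distribution on a finite set. The loss is $\mathcal L(\theta)=\mathbb E_{x\sim\mathcal D}(f_\theta(x)-f^*(x))^2$.

**Initialization and Realizability.** At width $m$, the parameters are independent and uniform on $[-b_m,b_m]$. The radii $b_m>0$ are arbitrary, and Sareen et al. take $b_m=m^{-1/2}$. The target is $f^*=f_{\theta^*}$, for a teacher $\theta^*$ of width $n$ in the interior of its box. The one-hidden-layer teachers we construct also have all weights below $b_{n+1}$ in absolute value, as their domain assumption requires. Write

$$P_m(\epsilon)=\Pr[\mathcal L\le\epsilon],\qquad P_m(\epsilon;U)=\Pr[\mathcal L\le\epsilon,\ \theta\in U].$$

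The relations $\lesssim,\gtrsim,\asymp$ hold for all small $\epsilon$, with constants that may depend on everything except $\epsilon$.

**Expansions and Flat Directions.** A parameter $\theta_0$ of a wider network is an *expansion* of $\theta^*$ if there is a smooth map $\iota$, defined near $\theta^*$ and with injective differential, such that

$$\iota(\theta^*)=\theta_0,\qquad f_{\iota(\theta)}=f_\theta\ \text{ for all }\theta\text{ near }\theta^*.$$

Neuron splitting, per-weight splitting, adding 0-type neurons and permuting neurons all produce expansions, at any depth. So do their compositions. The number of *flat directions* of the teacher is $k=\dim\ker\nabla^2\mathcal L(\theta^*)$.

## 3 Volume Growth Under Splitting

### 3.1 An Upper Bound Near the Symmetry Orbit

We first bound the contribution of everything close to the orbit, including minima that only branch off from it. All proofs are in Appendix A.

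**Theorem 3.1 (Orbit Bound).** *Consider feedforward networks of any depth with a smooth activation, and a teacher with $k$ flat directions. At any larger width $m$, every compact set of expansions of the teacher has a neighbourhood $U$ such that*

$$\frac{P_m(\epsilon;U)}{P_n(\epsilon)}\lesssim\epsilon^{-k/4}.$$

*If $k\ge10$, the bound improves to $\epsilon^{-(k-2)/4}$.*

The hypothesis of Sareen et al. is $k=0$. Under that hypothesis, no refinement of their count of split minima can make the ratio diverge, however many neurons are added.

### 3.2 An Even Split Attains the Bound

> **Example: Definite and Indefinite Constraints.** Suppose the residual is $u_1^2+\dots+u_k^2$, with $k\ge2$. Its square is at most $\epsilon$ on a ball of volume $\asymp\epsilon^{k/4}$. Now add a parameter $v$ and let the residual be $u_1^2+\dots+u_k^2-v^2$. The sublevel set becomes a thickened cone, with local volume $\asymp\epsilon^{1/2}$. The ratio is $\epsilon^{-(k-2)/4}$.

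In a network, the difference between the input weights of two copies of a neuron can play the role of $v$.

Call $\sigma$ *admissible* if it is real analytic and either all its Taylor coefficients at $0$ are nonzero, or it is odd and all its odd coefficients are nonzero. This includes tanh. It also includes the softplus-plus-sigmoid activation, with positive parameters, that Sareen et al. use in their zero-loss experiments.

**Theorem 3.2 (Gain from an Even Split).** *Let $\sigma$ be admissible, let $n,d\ge2$, and put $k=(n-1)(d-1)$. There are a width-$n$ teacher and a dataset of $N=2n+d$ points with the following properties.*

1. *The teacher is the only global minimum in the width-$n$ box, up to permutations and, for odd $\sigma$, sign flips. It has exactly $k$ flat directions.*
2. *$P_n(\epsilon)\asymp\epsilon^{(N-1)/2+k/4}$.*
3. *$P_{n+1}(\epsilon;U)\gtrsim\epsilon^{N/2}$ for every neighbourhood $U$ of the even split of the first neuron.*

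*Consequently,*

$$\frac{P_{n+1}(\epsilon;U)}{P_n(\epsilon)}\gtrsim\epsilon^{-(k-2)/4}.$$

Taking $n=2$ and $d=k+1$ shows that Theorem 3.1 is sharp for every $k\ge10$. The gain cannot be read from the Hessian at the split point, which has the same rank as the teacher's Hessian.

## 4 Volume Growth Outside the Orbit

### 4.1 One Hidden Layer

We now allow all minima of the wider network to contribute.

**Theorem 4.1 (Global Bound).** *Suppose $\sigma$ is smooth, $\sigma'$ never vanishes, and $f^*\ne0$ in $L^2(\mathcal D)$. For every $m>n$,*

$$\frac{P_m(\epsilon)}{P_n(\epsilon)}\lesssim\epsilon^{-((n-1)d+n)/2}.$$

This bound compares two extremes. At worst the narrow network must tune all its weights, and at best the wide network must tune one input vector. A single extra neuron can cover almost the whole distance between them.

**Theorem 4.2 (Gain from a Change of Features).** *Let $\sigma=\tanh$, $n\ge2$ and $d\ge3$. There are a width-$n$ teacher and a dataset such that every global minimum in the width-$n$ box has a full-rank Hessian, and*

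$$P_n(\epsilon)\asymp\epsilon^{n(d+1)/2},\qquad P_{n+1}(\epsilon)\gtrsim\epsilon^{(d+4n+1)/2}.$$

*Consequently,*

$$\frac{P_{n+1}(\epsilon)}{P_n(\epsilon)}\gtrsim\epsilon^{-((n-1)d-3n-1)/2}.$$

In the construction, the label can be computed from a feature $t$ with $n$ neurons, or from a feature $s$ with $n+1$ neurons. Each irrelevant input coordinate imposes $n$ equations on a network that uses $t$, and only one on a network that uses $s$. The main task is to show that *every* width-$n$ solution uses $t$. Analytic continuation reduces this to a covering problem.

> **Example: Covering a Grid.** Consider $\{1,\dots,n\}\times\{1,\dots,n+1\}$ in the $(t,s)$-plane. A line contains at most $n$ grid points unless it is one of $t=1,\dots,t=n$. These lines therefore form the only cover by $n$ lines. With one more line, the cover $s=1,\dots,s=n+1$ becomes available.

Since $k=0$ in Theorem 4.2, Theorem 3.1 shows that its diverging gain comes from outside the teacher's orbit.

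When the inputs span $\mathbb R^d$, the proof of Theorem 4.1 also gives $k\le(n-1)d+n$. For tanh networks on such inputs, the largest ratios are therefore

$$\epsilon^{-(n-1)d/4+O(n)}\ \text{ near the orbit},\qquad \epsilon^{-(n-1)d/2+O(n)}\ \text{ overall}.$$

### 4.2 ReLU Networks with Uniform Inputs

Depth removes the need for a special dataset. In the next result, the narrow and wide solutions agree on the whole input cube.

**Theorem 4.3 (Gain on Uniform Inputs).** *Let $n,d\ge3$, and let $\mathcal D$ be uniform on $[-1,1]^d$. Consider ReLU networks with biases, with hidden widths $(n,1,n)$ and $(n,2,n)$, each initialized uniformly in a box centred at zero. For small $\gamma>0$, both realize*

$$f^*(x)=\gamma\sum_{j=1}^n\operatorname{ReLU}(x_1+jx_2),$$

*and*

$$\frac{P_{(n,2,n)}(\epsilon)}{P_{(n,1,n)}(\epsilon)}\gtrsim\epsilon^{-((n-2)d-6n-9)/2}.$$

The narrow network has $p=nd+5n+2$ parameters. Tuning all of them to accuracy of order $\sqrt\epsilon$ gives $P_{(n,1,n)}\gtrsim\epsilon^{p/2}$, so no widening can gain more than order $\epsilon^{-p/2}$. The exponent in Theorem 4.3 is $(1-o(1))p/2$ as $n,d\to\infty$.

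## 5 Discussion

### 5.1 Implications for Optimization

Volume growth can be much stronger than the original bound suggests. Near the symmetry orbit, an unbounded gain requires a singular teacher Hessian, and each flat direction is worth at most $\epsilon^{-1/4}$. With a nonsingular Hessian, almost all the low-loss volume of the wider network can lie away from the orbit. Statements about the curvature of split minima then describe a vanishing fraction of that volume.

### 5.2 Implications for Generalization

For realizable regression with an analytic model and Gaussian noise, the learning coefficient multiplies the logarithm of the sample size in the Bayesian free energy (Watanabe, 2009). Theorem 4.2 gives

$$\frac{\lambda_n}{\lambda_{n+1}}\ge\frac{n(d+1)}{d+4n+1},$$

and the right side tends to $n$ as $d\to\infty$. The marginal likelihood can thus favour the wider model even when the narrower one is correct and has only nondegenerate minima.

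### 5.3 Limitations and Future Work

Our results concern exponents in $\epsilon$. We do not control the constants or analyse training dynamics. The exponents in Theorems 4.1 and 4.2 differ by $(4n+1)/2$, and we have not determined the optimal orbit exponent for $k<10$.

The datasets in Theorems 3.2 and 4.2 are extremal constructions and depend on the box radius. The effect does persist over a range of accuracies when they are perturbed. Mixing $\mathcal D$ with a fraction $\delta\le1/2$ of uniform inputs gives a loss between $\mathcal L/2$ and $\mathcal L+C\delta$. The lower bounds on the ratio therefore survive for small $\epsilon\ge2C\delta$.

Theorem 4.3 uses a bottleneck, and its narrow network is not minimal in the third layer. We do not know whether a comparable gain on uniform inputs is possible with equal hidden widths.

## 6 Conclusion

One extra neuron can multiply the probability of low loss by a large power of $1/\epsilon$. For a teacher with $k\ge10$ flat directions, the optimal exponent near the symmetry orbit is exactly $(k-2)/4$. In high-dimensional tanh networks, the optimal exponent over all minima is asymptotically twice the best available near the orbit.

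## Appendix A: Proof Details

Put $\eta=\sqrt\epsilon$ and $\Phi(\theta)=f_\theta-f^*\in L^2(\mathcal D)$, so that $\mathcal L\le\epsilon$ means $\|\Phi\|\le\eta$. For a smooth activation, $\Phi$ is smooth. At a zero of $\Phi$, the Hessian of $\mathcal L$ is $2\,D\Phi^\top D\Phi$, so it has the same kernel as $D\Phi$.

We use three elementary facts.

- **(F1)** Near a zero where $D\Phi$ has rank at least $r$, the set $\{\|\Phi\|\le\eta\}$ has volume $O(\eta^r)$. This holds because $r$ linear functionals of $\Phi$ can be completed to local coordinates.
- **(F2)** On a dataset of $N$ points, consider a zero where $D\Phi$ has rank $N$. By the same choice of coordinates, $\{\|\Phi\|\le\eta\}$ has volume $\gtrsim\eta^N$ in every neighbourhood of that zero.
- **(F3)** An upper bound valid near each point of a compact set is valid on a neighbourhood of that set, by a finite cover. If the set consists of all zeros in the box, the bound applies to the whole box for small $\eta$, since $\|\Phi\|$ is bounded away from zero elsewhere.

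### A.1 Proof of Theorem 3.1 (Orbit Bound)

**The narrow network.** Let $V$ and $K$ be the image and kernel of $D\Phi(\theta^*)$, with dimensions $r$ and $k$. Write $\Pi$ for orthogonal projection. The functions

$$y=\Pi_V\Phi(\theta),\qquad \kappa=\Pi_K(\theta-\theta^*)$$

are coordinates near $\theta^*$. In them, $\Phi=y+R(y,\kappa)$, where $R$ takes values in $V^\perp$ and both $R$ and $DR$ vanish at the origin. Let $Q:K\to V^\perp$ be the quadratic term of $R(0,\cdot)$. Then

$$\|\Phi\|\le C\bigl(|y|+\|Q(\kappa)\|+|\kappa|^3\bigr).\tag{1}$$

Taking $|y|\le c\eta$ and $|\kappa|\le c\eta^{1/2}$ gives

$$P_n\gtrsim\eta^{r+k/2}.\tag{2}$$

**The wide network.** Let $\theta_0=\iota(\theta^*)$ be an expansion, and let $\Phi'$ be the residual map of the wide network. Choose coordinates $(\theta,\xi)$ near $\theta_0$ in which $\iota(\theta)=(\theta,0)$. Then $\Phi'(\theta,0)=\Phi(\theta)$.

It follows that $(y,\kappa,\xi)$, now with $y=\Pi_V\Phi'$, are also coordinates near $\theta_0$. They agree with the earlier ones at $\xi=0$. Since $\|\Phi'\|\le\eta$ forces $|y|\le\eta$, the local volume is $O(\eta^r)$. Together with (2) and (F3), this proves the bound $\eta^{-k/2}=\epsilon^{-k/4}$.

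Now suppose $k\ge10$, and consider the scalar quadratic forms $\langle e,Q\rangle$ for $e\in V^\perp$.

**Case 1: some form has rank at least three.** Choose linear coordinates on $K$ in which this form is nondegenerate in $\kappa_1,\kappa_2,\kappa_3$. Put $\psi=\langle e,\Phi'\rangle$, and let $\omega$ denote all remaining coordinates, including $y$ and $\xi$.

At $\omega=0$, the function $\psi$ has a nondegenerate critical point in these three variables. By the Morse lemma with parameters, a smooth change of the three variables that leaves $\omega$ fixed gives

$$\psi=c(\omega)\pm\kappa_1^2\pm\kappa_2^2\pm\kappa_3^2.$$

Two of the signs agree. For every $c\in\mathbb R$, the set $\{(u,v):|u^2+v^2-c|\le\eta\}$ has area at most $2\pi\eta$. By Fubini's theorem, the conditions $|\psi|\lesssim\eta$ and $|y|\le\eta$ leave local volume $O(\eta^{r+1})$. By (2) and (F3), the ratio is $O(\eta^{1-k/2})$, as required.

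**Case 2: every form has rank at most two.** Choose a form $q_0$ of maximal rank. Every other form $q$ vanishes on $\ker q_0$. To see this, suppose $q(\kappa)\ne0$ for some $\kappa\in\ker q_0$, and let $W$ be a complement of $\ker q_0$. On $W\oplus\mathbb R\kappa$,

$$\det(q_0+\tau q)=\tau\,q(\kappa)\det(q_0|_W)+O(\tau^2).$$

This is nonzero for small $\tau\ne0$, contradicting maximality.

Hence $Q$ vanishes on a subspace $K_0$ of dimension $k-2$. Write $\kappa=\kappa'+\kappa''$ with $\kappa'\in K_0$ and $\kappa''\perp K_0$. Then $\|Q(\kappa)\|\le C|\kappa''||\kappa|$. In (1), take

$$|y|\le c\eta,\qquad|\kappa'|\le c\eta^{1/3},\qquad|\kappa''|\le c\eta^{2/3}.$$

This gives $P_n\gtrsim\eta^{r+(k+2)/3}$, so the ratio is $O(\eta^{-(k+2)/3})$. Finally, $(k+2)/3\le(k-2)/2$ for $k\ge10$. ∎

### A.2 Proof of Theorem 3.2 (Gain from an Even Split)

We first show that $2n$ inputs can identify a scalar network within a box.

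**Lemma A.1.** *Let $\sigma$ be admissible and $b>0$. There are arbitrarily small distinct $t_1,\dots,t_{2n}>0$ with the following property. Let $v_1,\dots,v_n\in(0,b)$ be distinct, and let all $a_i\ne0$. Then the map*

$$(a',v')\longmapsto\Bigl(\sum_{i=1}^n a_i'\sigma(v_i't_j)\Bigr)_{j\le2n}$$

*has invertible differential at $(a,v)$. On $\mathbb R^n\times[-b,b]^n$, it takes its value at $(a,v)$ only at permutations of $(a,v)$ and, for odd $\sigma$, their sign flips.*

*Proof.* Put $M=2n$. If $\sigma$ is odd, write $\sigma(t)=t\varphi(t^2)$. Otherwise let $\varphi=\sigma$. In both cases, all Taylor coefficients $\varphi_m$ of $\varphi$ are nonzero. Let $R=\max(b,b^2)$.

Consider the functions $y\mapsto\varphi(j\rho y)$, $1\le j\le M$, on $[-R,R]$. For each $m<M$, choose $\gamma_j$ with $\sum_j\gamma_jj^l=\delta_{lm}$ for $0\le l<M$. Then

$$\frac1{\varphi_m\rho^m}\sum_j\gamma_j\varphi(j\rho y)\longrightarrow y^m\quad\text{in }C^M[-R,R]\text{ as }\rho\to0.$$

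For small $\rho$, no nontrivial combination of the functions has $M$ zeros, counted with multiplicity. Otherwise, normalizing in the basis just found and passing to a subsequence would give a nonzero limiting polynomial of degree below $M$. By Rolle's theorem, each of its derivatives of order $0,\dots,M-1$ would have a zero. But one of these derivatives is a nonzero constant.

Fix such a $\rho$ and set $c(y)=(\varphi(j\rho y))_{j\le M}$. The bound on zeros has two consequences. The vectors $c(y)$ at any $M$ distinct points are independent. So are the vectors $c(y_i),c'(y_i)$ at any $n$ distinct points.

If $\varphi=\sigma$, take $t_j=j\rho$. The map in the lemma is then $\sum_i a_i'c(v_i')$, and the two independence statements give uniqueness and invertibility.

If $\sigma$ is odd, take $t_j=\sqrt{j\rho}$. After dividing coordinate $j$ by $t_j$, the map is $\sum_i a_i'v_i'\,c(v_i'^2)$. The same argument applies, because for $v\ne0$ the map $(a,v)\mapsto(av,v^2)$ is a local diffeomorphism and determines $(a,v)$ up to sign. ∎

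**The teacher.** Write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$. Choose distinct $v_i\in(0,\min(b_n,b_{n+1}))$, and take the $t_j$ from Lemma A.1 with $b=b_n$. By analyticity, we may take $t_1$ so small that $\sigma'$ and $\sigma''$ are nonzero at each $v_it_1$.

The teacher has input weights $(v_i,0)$ and output weights $a_i$. Put

$$l_i=a_i\sigma'(v_it_1),\qquad q_i=a_i\sigma''(v_it_1).$$

Choose the $a_i$ in the interior of both boxes so that

$$q_1<0<q_2,\dots,q_n,\qquad \vartheta:=\frac{|q_1|}{l_1^2}\sum_{i\ge2}\frac{l_i^2}{q_i}<1.$$

The first condition fixes their signs. The second holds once $a_2,\dots,a_n$ are small enough relative to $a_1$.

For $u=(u_1,\dots,u_n)\in(\mathbb R^{d-1})^n$, define

$$\Lambda u=\sum_il_iu_i,\qquad Q(u)=\tfrac12\sum_iq_i|u_i|^2.$$

The kernel of $\Lambda$ has dimension $k$. On this kernel, Cauchy–Schwarz gives

$$|q_1||u_1|^2\le\vartheta\sum_{i\ge2}q_i|u_i|^2.$$

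Thus $Q$ is positive definite on $\ker\Lambda$.

**The dataset.** Let $z_1,\dots,z_d\in\mathbb R^{d-1}$ be the vertices of a regular simplex, normalized so that $\sum_jz_j=0$ and $\sum_jz_jz_j^\top=I$. The dataset consists of the $2n$ points $(t_j,0)$ and the $d$ points $(t_1,\delta z_j)$, with $\delta>0$ chosen below.

Call the output weights and the weights on $t$ the *core parameters*. Let $u_i$ be $\delta$ times the weight vector of neuron $i$ on $z$. The first $2n$ residuals depend only on the core. When the core equals the teacher's, the other $d$ residuals are

$$E_j(u)=\sum_ia_i\bigl[\sigma(v_it_1+u_i\cdot z_j)-\sigma(v_it_1)\bigr].$$

An invertible linear transformation turns these into

$$\begin{aligned}A(u)&:=\sum_jz_jE_j(u)=\Lambda u+O(|u|^2),\\ B(u)&:=\sum_jE_j(u)=Q(u)+O(|u|^3).\end{aligned}\tag{3}$$

Since $Q$ is positive definite on $\ker\Lambda$, the form $Q+C_0|\Lambda u|^2$ is positive definite for large $C_0$. Therefore

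$$B(u)+C_0|A(u)|^2\ge c|u|^2\tag{4}$$

on a ball around $u=0$. The functions $A$ and $B$ do not depend on $\delta$. Choose $\delta$ so small that every parameter in the width-$n$ box has $u$ in this ball.

**The narrow network.** At a global minimum in the box, Lemma A.1 makes the core equal to the teacher's, after permutations and sign flips. Then (4) forces $u=0$.

At the teacher, the kernel of $D\Phi$ consists exactly of the directions that fix the core and satisfy $\Lambda u=0$. It has dimension $k$, and the rank is $n(d+1)-k=N-1$. This proves part 1.

Now suppose $\|\Phi\|\le\eta$ near the teacher. By Lemma A.1, the core is within $O(\eta)$ of the teacher's, so $|A(u)|+|B(u)|=O(\eta)$. By (4), $|u|=O(\eta^{1/2})$. By (3), $|\Lambda u|=O(\eta)$. These conditions leave volume

$$O\bigl(\eta^{2n}\cdot\eta^{d-1}\cdot\eta^{k/2}\bigr).$$

Fact (F3) gives the upper bound in part 2, and (2) gives the matching lower bound.

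**The wide network.** Split neuron 1 evenly, and index its copies by $0$ and $1$. Keep the core at its split value, so that the first $2n$ residuals vanish for every $u=(u_0,\dots,u_n)$.

Define $\widetilde A,\widetilde B$ as in (3). Their leading terms $\widetilde\Lambda,\widetilde Q$ give each copy the coefficients $l_1/2$ and $q_1/2$. The form $\widetilde Q$ takes both signs on $\ker\widetilde\Lambda$:

- It is negative at $(e,-e,0,\dots,0)$ for any $e\ne0$, since $q_1<0$.
- It is positive at $(u_1,u_1,u_2,\dots,u_n)$ for any nonzero $(u_1,\dots,u_n)\in\ker\Lambda$.

On the segment joining two such vectors, $\widetilde Q$ is a polynomial of degree at most two that changes sign. It therefore has a simple zero $\bar u$. At $\bar u$, the map $(\widetilde\Lambda,\widetilde Q)$ vanishes. Its differential there has rank $d$, because $\widetilde\Lambda$ is onto and $D\widetilde Q(\bar u)$ is nonzero on $\ker\widetilde\Lambda$.

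The map

$$(\rho,u)\longmapsto\bigl(\rho^{-1}\widetilde A(\rho u),\ \rho^{-2}\widetilde B(\rho u)\bigr)$$

extends analytically to $\rho=0$, where it equals $(\widetilde\Lambda,\widetilde Q)$. The implicit function theorem gives zeros $u(\rho)\to\bar u$ at which its differential in $u$ has rank $d$. For small $\rho\ne0$, the point $\rho u(\rho)$ is thus a zero of $(\widetilde A,\widetilde B)$ of rank $d$.

These points are global minima, and they converge to the even split as $\rho\to0$. The first $2n$ residuals do not depend on $u$. They have rank $2n$ in the core, as one sees by moving both copies together. The full Jacobian therefore has rank $2n+d=N$, and (F2) proves part 3. ∎

### A.3 Proof of Theorem 4.1 (Global Bound)

Let $d'\le d$ be the dimension of the span of the support of $\mathcal D$. The width-$n$ loss depends on only $n(d'+1)$ linear coordinates. Tuning these to within $c\eta$ of the teacher gives $P_n\gtrsim\eta^{n(d'+1)}$.

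At any zero of the width-$m$ loss, some $a_i$ is nonzero. The derivatives with respect to $w_i$ are the functions $a_i\sigma'(w_i\cdot x)x_j$. Since $\sigma'$ never vanishes, they span a space of dimension $d'$.

Facts (F1) and (F3) give $P_m\lesssim\eta^{d'}$. The ratio is therefore $O(\eta^{-((n-1)d'+n)})$, which implies the claim. ∎

### A.4 Proof of Theorem 4.2 (Gain from a Change of Features)

We use inputs $x=(t,s,1,z)$ with $z\in\mathbb R^{d-3}$. Scaling the inputs up, and the input and output weights down, puts both networks below inside the required boxes. This changes only constants, so we omit the scaling from the notation.

**The two networks.** With $Z=e^{2t}$,

$$\tanh(t-j)=\frac{Z-e^{2j}}{Z+e^{2j}}.$$

Partial fractions give a constant $y$ and nonzero $a_1,\dots,a_n$ such that

$$g(t):=\sum_{j=1}^na_j\tanh(t-j)=y+\prod_{j=1}^n\tanh(t-j).$$

Letting $t\to\pm\infty$ shows that $\sum_ja_j-y=1$ and $y\in\{0,-1\}$. The teacher is $g$. The wide solution is

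$$h(s)=\sum_{l=1}^{n+1}\tanh(s-l).$$

It has positive derivative, and $h(s_0)=y$ for some real $s_0$.

**The inputs.** The equation $g(t)=y$ has simple roots at $1,\dots,n$. On a closed interval $I$ around $s_0$, there are therefore nonconstant analytic functions $\tau_j$ with

$$\tau_j(s_0)=j,\qquad g(\tau_j(s))=h(s).$$

Take as inputs the $n$ arcs $\{(\tau_j(s),s,1,0):s\in I\}$. For each $\nu\le d-3$, add a *block* of $n$ points $(j,s_0,1,e_\nu)$, $1\le j\le n$. The functions $g$ and $h$ agree on all these inputs. Step 5 replaces the arcs by finitely many points.

The *core* now consists of the output weights and the weights on $(t,s,1)$, so it has four parameters per neuron.

**Step 1: analytic continuation.** Write $g(t)=G(e^{2t})$. The rational function $G$ has degree $n$, with simple poles at $-e^{2j}$. Let $E$ be the finite set consisting of its critical values together with $G(0)$ and $G(\infty)$. Neither $y$ nor $\infty$ lies in $E$, since each has $n$ distinct preimages in $\mathbb C\setminus\{0\}$.

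Over the complement of $E$ in the Riemann sphere, $G$ is an $n$-sheeted covering whose sheets avoid $0$ and $\infty$. The set $\mathbb C\setminus h^{-1}(E)$ is connected, because $h^{-1}(E)$ is discrete. It contains $s_0$ and the poles $s_l=l+\mathrm i\pi/2$ of $h$.

Continue all the $\tau_j$ along a path in this set from $s_0$ to $s_l$. The $n$ values $e^{2\tau_j}$ stay distinct, so they end at the $n$ poles of $G$. Hence, for every pair $(j,l)$, some continued branch $\tau$ satisfies

$$\tau(s_l)\in j+\mathrm i\pi(\mathbb Z+\tfrac12).\tag{5}$$

**Step 2: the arcs determine the core.** Suppose that $\sum_{j=1}^na_j'\tanh\ell_j(t,s)$ agrees with $h(s)$ on the arcs, where the $\ell_j$ are real affine functions. This identity continues meromorphically along the paths of Step 1. No $\ell_j$ is identically equal to a pole of tanh along a branch, since it is real on the arcs.

At the point (5), $h$ has a pole, so one of the affine functions takes a value in $\mathrm i\pi(\mathbb Z+\frac12)$. That function is nonconstant. Taking real parts shows that it vanishes at $(j,l)$.

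At most $n$ real lines thus cover the grid $\{1,\dots,n\}\times\{1,\dots,n+1\}$. Each must contain $n+1$ grid points, so they are exactly the lines $t=1,\dots,t=n$.

After reordering, $\ell_j=c_j(t-j)$ with $c_j\ne0$. The network depends only on $t$ and equals $g$ on an interval, so it equals $g$ on $\mathbb C$. Comparing poles and residues on $\operatorname{Re}t=j$ gives $c_j=\pm1$ and $a_j'=c_ja_j$. The core is therefore the teacher's, up to permutations and sign flips.

**Step 3: the core is nondegenerate.** A kernel vector of the core Jacobian gives a relation with real coefficients,

$$\sum_{j=1}^n\Bigl[\alpha_j\tanh(t-j)+(\beta_j+\mu_jt+\zeta_js)\operatorname{sech}^2(t-j)\Bigr]=0,$$

on the arcs. Continue it to the point (5). Only summand $j$ can be unbounded there. Dividing by $\tanh^2(t-j)$ and taking the limit gives

$$\beta_j+\mu_j\tau(s_l)+\zeta_js_l=0.$$

The real part reads $\beta_j+\mu_jj+\zeta_jl=0$ for every $l$, so $\zeta_j=0$. The imaginary part then gives $\mu_j=0$, and hence $\beta_j=0$. The remaining terms have distinct poles, so every $\alpha_j=0$. Since all $a_j\ne0$, the kernel vector is zero.

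**Step 4: each block is nondegenerate.** Fix a global minimum. By Step 2, we may assume that its core is the teacher's. Let $u_j$ be the weight of neuron $j$ on $z_\nu$. The function

$$\sum_ja_j\tanh(t-j+u_j)-y$$

vanishes at $t=1,\dots,n$ and tends to $1$ as $t\to\infty$. As a rational function of $e^{2t}$, it therefore has degree at least $n$. Hence the positive numbers $B_j=e^{2(j-u_j)}$ are distinct.

Put $Z_{j'}=e^{2j'}$. The Jacobian of this block with respect to $u$ has entries

$$\frac{4a_jZ_{j'}B_j}{(Z_{j'}+B_j)^2}.$$

The identity of Borchardt (1857) states that

$$\det\Bigl[\frac1{(Z_{j'}+B_j)^2}\Bigr]=\det\Bigl[\frac1{Z_{j'}+B_j}\Bigr]\operatorname{per}\Bigl[\frac1{Z_{j'}+B_j}\Bigr].$$

The Cauchy determinant on the right is nonzero, and the permanent is positive. The block Jacobian is thus invertible.

The full Jacobian is block triangular. By Step 3, it is injective at every global minimum.

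**Step 5: a finite dataset.** Consider a core in the compact box. If it does not fit the arcs, one input witnesses this for all nearby cores. If it does fit them, Steps 2 and 3 supply $4n$ inputs on which its Jacobian is invertible. No other nearby core fits those inputs.

By compactness, finitely many points of the arcs have exactly the same solutions in the box, all nondegenerate. Keep these points and the blocks. Every global minimum in the box now has rank $n(d+1)$, so (F1) and (F3) give $P_n\lesssim\eta^{n(d+1)}$. Tuning all parameters near the teacher gives the reverse bound.

**Step 6: the wide network.** Place the $4(n+1)$ core parameters within $c\eta$ of those of $h$. For each $\nu$, choose the weights $u\in\mathbb R^{n+1}$ on $z_\nu$ near zero, subject to

$$\Bigl|\sum_l\tanh(s_0-l+u_l)-y\Bigr|\le c\eta.$$

The expression inside the absolute value vanishes at $u=0$ and has nonzero gradient. The allowed set therefore has volume $\gtrsim\eta$.

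Since $h$ ignores $t$, this one inequality controls all $n$ points of the block. For small $c$, every residual is at most $\eta$. Thus

$$P_{n+1}\gtrsim\eta^{4(n+1)+d-3}=\eta^{d+4n+1}.\qquad∎$$

### A.5 Proof of Theorem 4.3 (Gain on Uniform Inputs)

Put $\ell_j=x_1+jx_2$ and $H_j=\{\ell_j=0\}$. Let $\Omega$ be the part of the open cube where $f^*>0$.

The narrow network realizes $f^*$ by computing the $\operatorname{ReLU}(\ell_j)$ in its first layer and passing their sum onward. By positive homogeneity, this solution and the wide solution below lie in the interiors of their boxes when $\gamma$ is small.

**Minima of the narrow network.** Every narrow network has the form $F\circ g$. Here $g$ is the pre-activation of the middle neuron, and

$$F(y)=c+\sum_{l=1}^nv_l\operatorname{ReLU}\bigl(\alpha_l\operatorname{ReLU}(y)+\beta_l\bigr).$$

Fix a global minimum $\theta_0$. The gradient of $f^*$ is nonzero almost everywhere on $\Omega$, so $g$ is not constant on any open subset of $\Omega$. Since $g$ is piecewise affine, each of its level sets meets $\Omega$ in a null set. Almost everywhere on $\Omega$, therefore,

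$$\nabla f^*=F'(g)\nabla g,\qquad F'(g)\ne0.\tag{6}$$

Each $H_j$ meets $\Omega$, because $\ell_{j'}=(j'-j)x_2$ on $H_j$. Near a point of $H_j\cap\Omega$, we have $f^*=\gamma(A+\operatorname{ReLU}(\ell_j))$, with $A$ linear and positive at that point. Thus $A$ and $\ell_j$ are linearly independent, and the gradients of $f^*$ on the two sides of $H_j$ are not parallel.

By (6), $g$ is not affine across $H_j\cap\Omega$. So $H_j$ is the zero set of the pre-activation of a first-layer neuron with outgoing weight $a_j\ne0$. This accounts for all $n$ neurons. In particular, $g$ depends only on $x_1,x_2$.

**Volume in the narrow network.** Let $u=(u_{j\nu})$ be the $n(d-2)$ first-layer weights on $x_3,\dots,x_d$. Let $\chi_j$ be the indicator that neuron $j$ is active at $\theta_0$. Define

$$Tu=F'(g)\sum_{\nu\ge3}x_\nu\sum_ja_j\chi_ju_{j\nu}\ \in L^2(\Omega).$$

If $Tu=0$, then $\sum_ja_j\chi_ju_{j\nu}=0$ almost everywhere on $\Omega$, for every $\nu$. Crossing $H_j$ shows that $u_{j\nu}=0$. Thus $T$ is injective.

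Let $\theta,\theta'\to\theta_0$ differ only in their $u$-coordinates. We claim that

$$\|f_{\theta'}-f_\theta-T(u'-u)\|_{L^2(\Omega)}=o(|u'-u|).\tag{7}$$

For almost every $x\in\Omega$, all pre-activations at $\theta_0$ are nonzero, except those of third-layer neurons with $\alpha_l=\beta_l=0$. The contribution of each exceptional neuron has a Lipschitz constant in $u$ that tends to zero with $\alpha_l$. The rest of the output is smooth in $\theta$ near $\theta_0$. This proves the estimate pointwise almost everywhere. The difference quotients are uniformly bounded, so dominated convergence gives (7).

By (7) and the injectivity of $T$, each $u$-slice of $\{\|\Phi\|\le\eta\}$ near $\theta_0$ has diameter $O(\eta)$. Fubini's theorem and (F3) give

$$P_{(n,1,n)}\lesssim\eta^{n(d-2)}.$$

**Volume in the wide network.** Let two first-layer neurons compute positive multiples of $x_1+2$ and $x_2+2$. Give the others strictly negative pre-activations on the cube. Pass the two active values through the second layer, and compute multiples of the $\operatorname{ReLU}(\ell_j)$ in the third.

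The inactive neurons remain inactive near this solution. The function then depends, in a Lipschitz way, on only

$$2(d+1)+6+3n+(n+1)=2d+4n+9$$

parameters. Hence $P_{(n,2,n)}\gtrsim\eta^{2d+4n+9}$. Dividing the two bounds proves the theorem. ∎

## Appendix B: Related Work

**Geometry of overparameterization.** The ratio $P_{n+1}/P_n$ and the proposal that symmetry increases it come from Sareen et al. (2026), who build on the description of expanded minima by Şimşek et al. (2021). Fukumizu and Amari (2000) showed that splitting a neuron can turn a local minimum into a saddle, and Liu et al. (2019) use this effect to grow networks. Theorem 3.2 borrows their change of sign. Here it acts on a constraint at zero loss, where it changes the volume exponent.

**Learning coefficients.** Aoyagi and Watanabe (2005) computed the coefficient of scalar tanh networks at the zero target. Watanabe (2026) gives upper bounds that grow with width in general dimension. Kurumadani (2026) bounds local coefficients at redundant representations of a teacher, under an independence assumption that implies $k=0$. He notes that discrete or degenerate input distributions need separate treatment.

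The elementary estimate (2) is known; see, for example, Graziani (2026). Nagayasu and Watanabe (2023) bound the coefficient of deep ReLU networks independently of surplus width, and our count for the wide ReLU network is of the same kind. To our knowledge, earlier work does not exhibit a realizable network target whose learning coefficient falls when one neuron is added, or determine how far it can fall.

**Real singularities and identifiability.** Varchenko (1976) showed that exponents attached to real singularities can fail to be semicontinuous. Theorems 3.1 and 3.2 measure a related real phenomenon for neuron splitting. Sussmann (1992) proved that minimal tanh networks are identified by their functions, and the use of complex poles in Appendix A.4 follows Fefferman (1994). In our setting the function is observed only along a curve. The grid argument shows that this identifies the core at width $n$, although a different solution exists at width $n+1$.
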